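\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Characterization of the Computational Complexity of the Secrecy
Capacity of Multi-Antenna Fast-Fading Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how hard it is to compute the secrecy capacity of a
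fast-fading Gaussian wiretap channel with finitely many rational fading
states, when each receiver knows its own state and the transmitter knows
only the statistics. The capacity is computable, and approximating it to a
given number of binary digits is NEXP-complete. Hardness holds for
single-antenna receivers and for fixed, large numbers of transmit antennas
and fading states. Without any complexity assumption, verifying achievability
bounds and verifying converse bounds both take exponential time in the worst
case. We also construct one multi-antenna channel with polynomial-time
computable continuous fading densities whose secrecy capacity, as a function
of the power, is computable but requires exponential time. The case of one
transmit antenna is not covered.
\end{abstract}

\section{Introduction}

The wiretap channel of Wyner \cite{wyner} describes a sender, Alice, who wants
to reach a receiver, Bob, while an eavesdropper, Eve, learns nothing.
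Csisz\'ar and K\"orner \cite{ck} gave a single-letter formula for its secrecy
capacity. For Gaussian channels with constant gain matrices, this formula
reduces to an optimization over covariance matrices \cite{kw}. No such
reduction is known in general under fast fading when Alice has only
statistical channel state information (CSI). It is available under
stochastic-order conditions that make the channel degraded \cite{lj,ljsm}.

Boche, Grigorescu, Schaefer, and Poor \cite{source} asked whether the secrecy
capacity under fast fading can be evaluated by a Turing machine (TM). They
work with the difference of Bob's and Eve's ergodic rates, which is the
capacity formula of \cite{lj} for ordered scalar channels. They construct
computable densities for which this difference has no convergent computable
sequence of lower bounds and none of upper bounds. The difficulty is stored in
the tails of the densities, which contain infinitely many bumps. For finitely
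many fading states, the difference is just a finite sum of logarithms. We ask
how much difficulty remains in the operational secrecy capacity in that case.

Several related lower bounds are known; see Table~\ref{tab}. Capacities can be
non-computable for finitely described channels with memory \cite{epg} and for
Gaussian relay networks \cite{wyd}. For colored Gaussian noise, a
polynomial-time computable spectrum can lead to a $\#\mathrm P_1$-complete
capacity \cite{acgn}. Among single-letter formulas, the capacity region of the
discrete multiple-access channel is NP-hard to approximate, by a reduction
from two-prover games \cite{lals}. The last two results exclude
polynomial-time algorithms only under unproved assumptions.

\begin{table}[h]
\centering
\begin{tabular}{||l|l||}
\hline
Model & Complexity\\ \hline
Channel with memory, Gaussian relay network & Not computable \cite{epg,wyd}\\
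Colored Gaussian noise & Can be $\#\mathrm P_1$-complete \cite{acgn}\\
Discrete multiple-access channel & NP-hard \cite{lals}\\
Finitely many fading states, no secrecy & Polynomial time (Remark~\ref{rem:erg})\\
Finitely many fading states, secrecy, several antennas & NEXP-complete (this paper)\\
\hline
\end{tabular}
\caption{Complexity of computing capacities.}\label{tab}
\end{table}

The three questions of \cite{source} concern code construction to a given
precision, achievability, and converses. They suggest the following
quantitative questions for channels with finitely many rational states.

{\bf Question 1:} \emph{Can the secrecy capacity be computed to precision
$2^{-M}$, and can this be done in polynomial time?}

{\bf Question 2:} \emph{If a rate lies $2^{-M}$ below the capacity, is there
always a short proof that it is achievable?}

{\bf Question 3:} \emph{If a rate lies $2^{-M}$ above the capacity, is there
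always a short proof that it is not achievable?}

We show that the capacity is computable and that the remaining answers are
negative. This holds unconditionally, for single-antenna receivers and
sufficiently large fixed numbers of transmit antennas and states. For inputs
of length $\ell$, both kinds of proof need length $2^{\Omega(\ell)}$ in the
worst case. For achievability, length $2^{O(\ell)}$ suffices. Thus the
two-sided obstruction considered in \cite{source} has a counterpart for
finitely described memoryless channels, and its exact level is nondeterministic
exponential time. When all antenna numbers and the number of states may grow,
hardness persists at inverse polynomial precision. We also obtain an
exponential lower bound for one fixed channel with continuous densities.

The main obstacle is that the channel is linear and the input is restricted
only in average power, so there is no discrete structure to start from. We show
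that fading states can impose any constraint built from boxes on the input
(Proposition~\ref{prop}). Strong states force Gaussian marginals and neutralize
the auxiliary variables. Weak states measure moments, and a moment inequality
then forces a two-point distribution. After that, we encode computations by
two-prover games and tableaux. This last step is related to \cite{lals} and to
the encodings of tilings by conditional independence in \cite{li,mak}. Our
proofs do not use the difference formula or the results of \cite{source}.

\section{Channel Model}

Alice has $d$ antennas, and Bob and Eve have $r$ antennas each. At time $i$,
\begin{equation*}
y(i)=\alpha_1(i)x(i)+n_1(i),\qquad z(i)=\alpha_2(i)x(i)+n_2(i),
\end{equation*}
where $x(i)\in\R^d$ and the noises are standard Gaussian vectors in $\R^r$.
The fading matrices $\alpha_1(i),\alpha_2(i)\in\R^{r\times d}$ and the noises
are mutually independent and i.i.d.\ in time. Each receiver knows its own
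fading, and Alice knows only the two laws. We assume
$\E\|\alpha_1\|+\E\|\alpha_2\|<\infty$, where $\|\cdot\|$ is the operator norm.
Logarithms are natural unless a base is shown.

\begin{defn}
A rate is \emph{achievable} at power $P$ if there are codes of every length
$n$, with stochastic encoders and $\sum_i|x(i)|^2\le nP$, whose rates tend to
it, whose error probability tends to zero, and for which the mutual
information between the uniform message and $(Z^n,\alpha_2^n)$ tends to zero.
The \emph{secrecy capacity} $C_S(P)$ is the supremum of the achievable rates.
\end{defn}

\begin{defn}
A channel is \emph{rational} if $\alpha_1$ and $\alpha_2$ take finitely many
rational values, called \emph{states}, with rational probabilities.
\end{defn}

\begin{thm}[\cite{ck,sbgps,bl}]\label{thm:ck}
We have
\begin{equation}\label{eq:ck}
C_S(P)=\sup\,\big[I(U;Y|V,\alpha_1)-I(U;Z|V,\alpha_2)\big],
\end{equation}
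where $(V,U,X)$ is independent of the fading and the noises and
$\E|X|^2\le P$.
\end{thm}

This is the Csisz\'ar--K\"orner formula with a cost constraint. The need for
the second auxiliary variable $V$ is shown in \cite{sbgps}, and continuous
alphabets are treated in \cite{bl}. The usual Markov condition $V-U-X$ is
obtained by replacing $U$ with $(U,V)$.

\begin{rem}\label{rem:erg}
Without secrecy, the capacity is the maximum of
$\frac12\E\log\det(\mathrm{Id}+\alpha_1K\alpha_1^{\mathsf T})$ over
$K\succeq0$ with $\operatorname{tr}K\le P$ \cite{tel}. For a rational channel,
the ellipsoid method solves this concave program in time polynomial in the
description length and the number of digits requested.
\end{rem}

\section{Complexity Framework}

\subsection{Achievability and Converse Verifiers}

\begin{defn}
An \emph{instance} consists of a rational channel and rationals $P>0$ and $R$,
all written in binary, and an integer $M$ written in unary. Its length is
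denoted by $\ell$. It is \emph{positive} if $C_S(P)\ge R+2^{-M}$ and
\emph{negative} if $C_S(P)\le R$. The problem \textsc{SecCap} is to tell
positive from negative instances.
\end{defn}

\begin{defn}
An \emph{achievability verifier} is a nondeterministic TM that accepts every
positive instance and no negative instance. A \emph{converse verifier} is
defined with the two roles exchanged. The \emph{time} of a verifier on an
instance is the length of its shortest accepting computation.
\end{defn}

A sound proof system for capacity bounds that covers all these instances gives
a verifier, which guesses a proof and checks it. If proofs can be checked in
polynomial time, an exponential lower bound for verifiers is therefore an
exponential lower bound on proof length. An algorithm that approximates
$C_S(P)$ gives verifiers of both kinds.

\subsection{Nondeterministic Exponential Time}

The class $\NEXP$ consists of the languages accepted nondeterministically in
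time $2^{|x|^{O(1)}}$. We use three known facts.

\begin{fact}[Cook--Levin tableau \cite{sip}]\label{f:cl}
Let $\sA\subseteq\N$ be accepted by a nondeterministic TM in time polynomial in
the value $t$ of its input. There are a finite alphabet $\Sigma$, a set
$\sL\subseteq\Sigma^6$, and an integer $b\ge2$ with the following property. Put
$n=(t+2)^b$ and $\sO=\{0,1,2,n,n+1,n+2\}$. Then $t\in\sA$ if and only if some
sequence $s_0,s_1,\dots$ over $\Sigma$ begins with the word
\begin{equation}\label{eq:init}
\#\,q_0\,1^t\,\sqcup^{\,n-t-3}\,\#
\end{equation}
and satisfies $(s_{p+\nu})_{\nu\in\sO}\in\sL$ for all $0\le p<n^2$.
\end{fact}

The sequence is the tableau, read row by row, of a one-tape machine that idles
after accepting and has no move after rejecting. The set $\sL$ consists of the
legal $2\times3$ windows and the windows whose upper row contains $\#\#$. The
latter straddle two rows.

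\begin{fact}[Time hierarchy]\label{f:th}
There are $L_1,L_2\in\NTIME(2^{O(|x|)})$ such that neither $L_1$ nor the
complement of $L_2$ lies in $\NTIME(2^{|x|})$.
\end{fact}

For $L_1$, see \cite{sfm}. For $L_2$, take the padded machine codes $x$ such
that machine $x$ accepts $x$ within $4^{|x|}$ steps.

\begin{fact}[Two provers \cite{bfl,fl}]\label{f:mip}
Every $L\in\NEXP$ has a polynomial-time referee that draws fair random bits,
sends one question to each of two provers, and reads their answers. If
$x\in L$, some pair of answer functions is always accepted. Otherwise every
pair is accepted with probability at most $1/2$.
\end{fact}

\subsection{Information Functionals}

Let $N$ denote a standard Gaussian vector independent of the variables under
discussion, and write $\|W\|_p=(\E|W|^p)^{1/p}$. For $W\in\R^r$ with
$\|W\|_2<\infty$, put $\I(W)=I(W;W+N)$ and $\I(W|V)=I(W;W+N|V)$. These
quantities are unchanged by translating or negating $W$, and
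\begin{equation}\label{eq:basic}
I(U;W+N|V)=\I(W|V)-\I(W|U,V),\qquad
0\le\I(W|V)\le\tfrac r2\log(1+\|W\|_2^2).
\end{equation}

\begin{defn}
A \emph{functional} on $\R^m$ with $r$ outputs is a finite sum
\begin{equation}\label{eq:func}
\Psi(W)=c_0+\sum_{j\ge1}c_j\,\I(A_jW)
\end{equation}
with rational numbers $c_j$ and rational $r\times m$ matrices $A_j$. Matrices
with fewer rows are padded with zeros. A \emph{box system} is a nonempty set
$\sK\subset\R^m$ given as a finite intersection of finite unions of closed
boxes. The boxes have nonnegative integer endpoints and may be degenerate.
\end{defn}

\begin{defn}
The \emph{size} of a functional, box system, polynomial, or rational channel is
the sum of its dimensions and its number of terms, boxes, or states. Its
\emph{height} is the least integer that bounds the absolute values of all its
numbers and a common denominator of them. A construction with tolerance
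$\epsilon$, where $1/\epsilon\in\N$, is \emph{tame} if
\begin{itemize}
\item it runs in time polynomial in the bit length of its input and leaves $r$
unchanged;
\item the output size is bounded by a polynomial in the input size alone;
\item the output height is bounded by a polynomial in the input size, the input
height, and $1/\epsilon$.
\end{itemize}
\end{defn}

A composition of a fixed number of tame constructions is tame.

\section{Complexity of Wiretap Fading Capacity}

The lower bounds in this section rest on the following proposition. It is
proved in the Appendix, together with all lemmas.

\begin{prop}\label{prop}
There is a tame construction that takes a functional $\Psi$ and a box system
$\sK$ on $\R^m$ and returns a rational channel with $d$ transmit antennas and
rationals $\Lambda>0$ and $\Theta$ such that
\begin{equation*}
\Big|\Lambda\,C_S(d)-\Theta-\sup_{W\in\sK\ \mathrm{a.s.}}\Psi(W)\Big|\le\epsilon .
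\end{equation*}
\end{prop}

\begin{thm}\label{thm:main}
There are constants $d,k\in\N$ and $c>0$ for which the following holds on
instances with $d$ transmit antennas, $r=1$, at most $k$ states, and $P=d$.
\begin{enumerate}
\item \textsc{SecCap} is $\NEXP$-hard under polynomial-time reductions.
\item Every achievability verifier takes time greater than $2^{c\ell}$ on
infinitely many positive instances. Every converse verifier takes time greater
than $2^{c\ell}$ on infinitely many negative instances.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\sA$ be as in Fact~\ref{f:cl}, and let $t\ge2$. We construct an instance
that is positive if $t\in\sA$ and negative otherwise. Implied constants depend
only on $\sA$.

\emph{The constraint.} Number the elements of $\sL$ and $\Sigma$ by integers.
The word \eqref{eq:init} has five runs, which correspond to the first five of
the intervals
\begin{equation*}
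[0,1],\quad[1,2],\quad[2,t+2],\quad[t+2,n-1],\quad[n-1,n],\quad[n,n^2].
\end{equation*}
Let $\sK$ consist of the points $(\xi,\nu,a,a')\in\R^4$ such that $\nu\in\sO$,
$a\in\sL$, $a'$ is the entry of $a$ at offset $\nu$, and $\xi$ lies in an
interval allowed for $a$. The last interval is allowed for every $a$. Each of
the other five is allowed if the entry of $a$ at offset $0$ is the symbol of
its run. Then $\sK$ is a union of $O(1)$ segments with integer endpoints.

\emph{The objective.} Put $\delta=10^{-4}n^{-4}$. For a large integer $g$ and a
law on $\sK$, let $\Xi=\xi+N/g$ and
\begin{equation*}
\Psi^\circ=h(\Xi|\nu)+H(\nu)-\log(6n^2)-H(a|\Xi)-H(a'|\Xi+\nu).
\end{equation*}
By Lemma~\ref{lem:pack}, $\Psi^\circ$ equals
\begin{align*}
&-\log\frac{6n^2g}{\sqrt{2\pi e}}+\I(g'\nu+g\xi)-\big[\I(g'a+g\xi)-\I(g\xi)\big]\\
&\qquad-\big[\I(g'a'+g(\xi+\nu))-\I(g(\xi+\nu))\big]
\end{align*}
up to an error $O(gn^2/g')$, uniformly over laws on $\sK$. Take
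$g'=C'gn^2/\delta$ with a large constant $C'$ and round the first term. This
gives a functional $\Psi$ with five terms and one output such that
$|\Psi-\Psi^\circ|\le\delta/8$.

\emph{The case $t\in\sA$.} Take a sequence as in Fact~\ref{f:cl}. Let $\xi$ and
$\nu$ be independent and uniform on $[0,n^2]$ and $\sO$. Let $a$ be the window
at position $\lfloor\xi\rfloor$, and let $a'=s_{\lfloor\xi+\nu\rfloor}$. Then
$h(\Xi|\nu)\ge h(\xi)=\log n^2$ and
$\Pr[\lfloor\Xi\rfloor\ne\lfloor\xi\rfloor]\le1/g$. Fano's inequality gives
$\Psi^\circ\ge-O(g^{-1/2})$. We fix $g=C/\delta^2$ with a constant $C\ge16$
large enough that $\Psi^\circ\ge-\delta/8$.

\emph{The case $t\notin\sA$.} We claim that $\Psi^\circ<-\delta$ for every law
on $\sK$. Suppose that some law has $\Psi^\circ\ge-\delta$. Consider the density
\begin{equation*}
\phi(y)=\frac{\exp\big(-\sqrt g\,\dist(y,[0,n^2])\big)}{n^2+2/\sqrt g}.
\end{equation*}
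Let $D$ be the divergence of the law of $(\Xi,\nu)$ from the product of $\phi$
and the uniform law on $\sO$. Since $\E\dist(\Xi,[0,n^2])\le1/g$, we have
\begin{equation*}
D+H(a|\Xi)+H(a'|\Xi+\nu)\le-\Psi^\circ+3/\sqrt g\le2\delta .
\end{equation*}
The error probability of a maximum a posteriori estimate is at most the
conditional entropy, because $1-p\le-\log p$. Hence there are functions $F,F'$
such that $a=F(\Xi)$ and $a'=F'(\Xi+\nu)$ with probability at least
$1-2\delta$.

Call $(y,\nu)$ \emph{good} if $(y',\nu,F(y),F'(y+\nu))\in\sK$ for some $y'$
with $|y'-y|<1/4$, and \emph{bad} otherwise. The pair $(\Xi,\nu)$ is bad with
probability at most $2\delta+16/g^2\le3\delta$. By Pinsker's inequality, the bad
set has probability at most $3\delta+\sqrt\delta\le4\sqrt\delta$ under the
product law. Since $\phi\ge1/(2n^2)$ on $[0,n^2]$, it has probability at most
$8\sqrt\delta$ under the uniform law on $[0,n^2]\times\sO$.

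Choose $\theta$ uniformly from $[1/4,3/4]$. The expected number of bad pairs
$(p+\theta,\nu)$, with integer $0\le p<n^2$ and $\nu\in\sO$, is at most
$2\cdot6n^2\cdot8\sqrt\delta<1$. Fix $\theta$ with no bad pair and put
$s_p=F'(p+\theta)$. For every $p<n^2$, the window $F(p+\theta)\in\sL$ then has
the entries $s_{p+\nu}$. The corresponding points $y'$ lie in $(p,p+1)$, so the
sequence begins with \eqref{eq:init}. By Fact~\ref{f:cl}, $t\in\sA$, a
contradiction.

\emph{The instance.} Apply Proposition~\ref{prop} with $\epsilon=\delta/8$.
Then $\Lambda C_S(d)-\Theta$ is at least $-3\delta/8$ if $t\in\sA$, and at most
$-3\delta/4$ otherwise. Put $R=(\Theta-3\delta/4)/\Lambda$, and take the least
$M\ge1$ with $2^{-M}\le\delta/(4\Lambda)$. By tameness, the size is bounded
independently of $t$, and we may pad with unused antennas to make $d$ constant.
The height and $2^M$ are $t^{O(1)}$. Thus the instance has length
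$\ell=O(\log t)$ and is computed in time polynomial in $\log t$.

Finally, let $\sA$ be the set of $t$ whose binary expansion encodes a
nondeterministic TM, a word $x$, and padding, such that the TM accepts $x$
within $t$ steps. Every language in $\NEXP$ reduces to $\sA$ in polynomial time,
which proves the first claim. The languages $L_1,L_2$ of Fact~\ref{f:th} reduce
to $\sA$ with $\log t=O(|x|)$, so that $\ell=O(|x|)$. For small enough $c$, a
verifier violating the second claim would put $L_1$ or the complement of $L_2$
in $\NTIME(2^{|x|})$.
\end{proof}

The next theorem shows that the first claim, and the achievability part of the
second, cannot be improved in order.

\begin{thm}\label{thm:up}
For rational channels and rational $P$, the capacity $C_S(P)$ can be computed
to any precision by one algorithm. There is an achievability verifier with time
$2^{\ell^{O(1)}}$, and its time is $2^{O(\ell)}$ for fixed $d$ and $r$. Hence the
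promise problem \textsc{SecCap} is $\NEXP$-complete.
\end{thm}

\begin{proof}
We modify a triple $(V,U,X)$ in four steps. No step increases the power, and
each changes the objective in \eqref{eq:ck} by at most $2^{-M}/32$. For any
output $Y$ and binary variable $E$, the chain rule gives
\begin{equation}\label{eq:event}
|I(U;Y|V)-I(U;Y|V,E)|\le H(E).
\end{equation}

First, replace $X$ by $0$ on the event $\{|X|>\rho\}$, which has probability
$p\le P/\rho^2$. Let $E$ be its indicator. By \eqref{eq:basic} and
\eqref{eq:event}, the term of a state $A$ changes by at most
$2H(E)+\frac r2p\log(1+\|A\|^2P/p)$. Thus some $\rho=2^{O(\ell)}$ suffices.

Second, round the coordinates of $X$ toward zero. By Lemma~\ref{lem:lip} and
\eqref{eq:basic}, a mesh $2^{-O(\ell)}$ suffices. Now $X$ lies in a known set
$\mathcal X\ni0$ with $2^{O(d\ell)}$ elements.

Third, by \eqref{eq:basic} the objective has the form
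$\E\varphi(P_{X|V})-\E\varphi(P_{X|U,V})$, with $\varphi$ continuous on the
simplex. By Carath\'eodory's theorem, we can preserve the objective and the
power while $V$ takes at most three values and $U$ takes at most
$|\mathcal X|+1$ values.

Fourth, round the joint probabilities down and move the remaining mass $p$ to a
point with $X=0$. The old and new triples can be coupled to agree outside an
event of probability $p$, with indicator $E$. By \eqref{eq:event}, each term
changes by at most $2H(E)+p\log(|\mathcal X|+1)$. So a common denominator
$2^{O(d\ell)}$ suffices.

The verifier guesses such a table of probabilities and checks the power
constraint. It then evaluates the objective within $2^{-M}/8$ and accepts if the
result exceeds $R+2^{-M}/2$. The objective is a combination of entropies of
Gaussian mixtures in $\R^r$, each with at most $|\mathcal X|$ components and
centers of norm $2^{O(\ell)}$. The integrands are Lipschitz and have Gaussian
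tails, so Riemann sums evaluate them within the stated time. Searching through
all tables computes $C_S(P)$ within $2^{-M}$.
\end{proof}

\begin{rem}
Theorems~\ref{thm:main} and \ref{thm:up} answer Questions 1--3. The lower bounds
apply to every proof method, including methods that never exhibit a code or an
input distribution. Moreover, unless $\mathrm{PSPACE}=\NEXP$, the capacity
cannot be approximated in polynomial space. Under that assumption it cannot be
written with a fixed number of maxima, minima, and integrals of polynomial-time
computable functions over compact cubes, since these operations can be carried
out in polynomial space \cite{ko}.
\end{rem}

Theorem~\ref{thm:main} uses exponentially fine precision. This is not needed
when the dimensions may grow.

\begin{thm}\label{thm:gap}
If $d$, $r$, and the number of states are unrestricted, \textsc{SecCap} is
$\NEXP$-hard even when all integers in the instance, including $2^M$, are
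written in unary. If a channel may be specified as $\beta$ independently fading
parallel copies of a rational channel, with $\beta$ in unary, then approximating
its secrecy capacity within any fixed additive constant is $\NEXP$-hard.
\end{thm}

\begin{proof}
Take $L\in\NEXP$, an input $x$, and the referee of Fact~\ref{f:mip}. Add four
random bits and let the referee also accept when they are all zero. The
acceptance probability for $x\notin L$ is then at most $17/32$.

Write the referee as a Boolean circuit with $k$ random bits $b$, questions
$x_1,x_2$, and answers $a_1,a_2$. Let $\sK\subset\{0,1\}^m$ be the nonempty set
of consistent accepting assignments to its wires. Each wire and each gate
imposes a union of at most four boxes. Put
\begin{equation*}
\Psi^\circ=H(b)-k\log2-H(a_1|x_1)-H(a_2|x_2).
\end{equation*}
If $x\in L$, a winning strategy gives $\Psi^\circ=0$. Conversely, suppose that a
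law on $\sK$ has $\Psi^\circ\ge-1/8$. Then $b$ is within total variation
distance $1/4$ of the uniform law. With probability at least $7/8$, both answers
agree with their maximum a posteriori estimates from the respective questions.
These estimates form a strategy that is accepted with probability at least
$5/8>17/32$. Hence $x\in L$.

By Lemma~\ref{lem:pack}, every joint entropy $H(D)$ of wires is within $10^{-3}$
of $\I(gD)$ for some $g$ polynomial in $m$. Make these replacements, round
$k\log2$ within $10^{-3}$, and apply Proposition~\ref{prop} with
$\epsilon=10^{-2}$. The size, the height, and the inverse of the capacity gap are
polynomial in $|x|$. This proves the first claim.

One use of $\beta$ independent copies is $\beta$ uses of the original channel. At
power $\beta P$, the secrecy capacity is therefore $\beta C_S(P)$. A polynomially
large $\beta$ makes the gap exceed any given constant.
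\end{proof}

We now return to the setting of a fixed pair of continuous densities, as in
\cite{source}.

\begin{thm}\label{thm:one}
There are $d\in\N$, $c>0$, and one channel with $d$ transmit antennas and $r=1$
such that the following holds.
\begin{enumerate}
\item Both fading laws have finite first moments and Lipschitz densities on
$\R^d$. The densities can be evaluated within $2^{-M}$ in time polynomial in $M$
and the length of the argument.
\item The function $P\mapsto C_S(P)$ is computable on $[0,1]$.
\item Every TM that computes $C_S(P)$ within $2^{-M}$, given $M$ and a number
$P\in[0,1]$ with $M$ binary digits, needs more than $2^{cM}$ steps on some such
$P$ for infinitely many $M$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $t_k=2^{11^k}$, and list the deterministic TMs so that each occurs
infinitely often. Put $t_k$ in $\sA$ if the $k$-th TM does not accept $t_k$
within $t_k$ steps, and put no other numbers in $\sA$. Then $\sA$ is decidable in
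time $t^{O(1)}$, but every TM that decides it needs more than $t_k$ steps on
infinitely many $t_k$.

The proof of Theorem~\ref{thm:main} gives a constant $d$ and, for each $t_k$, a
rational channel with capacity $C_k$ at power $d$ and a threshold $R_k$. For a
suitable integer $b$, put $\tau_k=t_k^b$. Then all states have norm at most
$\tau_k$. Moreover, $C_k\ge R_k+1/\tau_k$ if $t_k\in\sA$, and $C_k\le R_k$
otherwise. Note that $\tau_k=\tau_{k-1}^{11}$.

Define the fading of each receiver as follows. For each $k\ge1$, with
probability $\tau_k^{-6}$, draw that receiver's state in the $k$-th channel and
multiply it by $\tau_k^4$. With the remaining probability take $0$. Then add an
independent vector with density $\prod_{i=1}^d(1-|u_i|)^+$.

The resulting densities are Lipschitz. The first moments are at most
$\sqrt d+\sum_k\tau_k^{-1}$. Only components with $\tau_k\le2^M$ matter at
precision $2^{-M}$, so the densities are computable in polynomial time. To
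compute $C_S(P)$, discard the components beyond a suitable index using
\eqref{eq:basic}, quantize the remaining fading using Lemma~\ref{lem:lip}, and
apply Theorem~\ref{thm:up}. The same lemma controls the dependence on $P$.

Now let $P_k=d\tau_k^{-8}$. We bound the contributions to \eqref{eq:ck}
uniformly in $(V,U,X)$. By \eqref{eq:basic}, the zero component and the
components $j<k$ contribute $O(\tau_{k-1}^{10}P_k)=o(\tau_k^{-7})$. The
components $j>k$ contribute $O(\sum_{j>k}\tau_j^{-6}\log\tau_j)=o(\tau_k^{-7})$.
In component $k$, removing the added vector changes the contribution by
$O(\tau_k^{-6}\sqrt{P_k})$, by Lemma~\ref{lem:lip}. What remains is
$\tau_k^{-6}$ times the objective of the $k$-th channel at the input
$\tau_k^4X$. Therefore
\begin{equation*}
\tau_k^6\,C_S(P_k)=C_k+o(1/\tau_k).
\end{equation*}
For large $k$, an approximation of $C_S(P_k)$ with $2^{-M}=\tau_k^{-8}$ thus
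decides whether $t_k\in\sA$. Since $2^M=t_k^{8b}$, the third claim holds for any
$c<1/(8b)$.
\end{proof}

\section{Conclusions}

For fast-fading Gaussian wiretap channels with finitely many rational states,
the ordinary capacity is computable in polynomial time, while approximating the
secrecy capacity is NEXP-complete. With single-antenna receivers and large fixed
numbers of transmit antennas and states, both achievability and converse proofs
need exponential length in the worst case. The availability of a single-letter
formula does not prevent this.

The constants in Theorem~\ref{thm:main} are large, and we have not optimized
them. The complexity for one transmit antenna remains open. In
Theorem~\ref{thm:one} the channel is fixed but the power varies. We do not know
whether a rational channel at one fixed rational power can have a secrecy
capacity that requires exponential time.

\appendix

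The first lemma is a form of the Wasserstein continuity of entropy studied by
Polyanskiy and Wu \cite{pw}.

\begin{lem}\label{lem:lip}
For square-integrable $W,W'\in\R^r$ and any $V$,
\begin{equation*}
|\I(W|V)-\I(W'|V)|\le\sqrt r\,\|W-W'\|_2 .
\end{equation*}
\end{lem}
\begin{proof}
By Jensen's inequality, it suffices to treat constant $V$. Let $p$ be the
density of $Y=W+N$, and let $\Delta=W'-W$. The gradient of $-\log p$ at $y$ is
$\E[N|Y=y]$. Its Hessian is
$\mathrm{Id}-\operatorname{Cov}(W|Y=y)\preceq\mathrm{Id}$. Hence
\begin{equation*}
h(W'+N)\le-\E\log p(Y+\Delta)\le h(Y)+\sqrt r\,\|\Delta\|_2+\tfrac12\|\Delta\|_2^2 .
\end{equation*}
Apply this along $k$ equal steps from $W$ to $W'$, let $k\to\infty$, and use
symmetry.
\end{proof}

In particular, a functional \eqref{eq:func} is Lipschitz in $\|\cdot\|_2$ with
constant $L=\sqrt r\sum_j|c_j|\,\|A_j\|$. This constant is polynomially bounded
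in the size and height.

\begin{lem}\label{lem:pack}
Let $D$ take at most $k$ values in $\Z^r$, let $W\in\R^r$ be square-integrable,
and let $g>0$. Then
\begin{equation*}
0\le H(D)+\I(W|D)-\I(gD+W)\le2(2+\log k)(\|W\|_2+\sqrt r)/g .
\end{equation*}
\end{lem}
\begin{proof}
By the chain rule, the middle expression equals $H(D|gD+W+N)$. Rounding recovers
$D$ with error probability $p\le4\|W+N\|_2^2/g^2$. Fano's inequality bounds the
conditional entropy by $(2+\log k)\sqrt p$.
\end{proof}

Let $\gamma$ be the standard normal law on $\R$. For a functional $\Psi$ on
$\R^d$, let $\mathcal G(\Psi)$ be the supremum of $\Psi(X)$ over all $X$ whose
coordinates each have law $\gamma$. The coordinates may be dependent.

\begin{lem}\label{lem:gauss}
A tame construction maps a functional $\Psi$ on $\R^d$ to a rational channel with
$d$ transmit antennas and rationals $\Lambda>0$ and $\Theta$ such that
$|\Lambda C_S(d)-\Theta-\mathcal G(\Psi)|\le\epsilon$.
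\end{lem}
\begin{proof}
Take positive integers $\lambda\ge\sum_{j\ge1}|c_j|$ and
$\Gamma\ge\max_j\|A_j\|$, and put $\Lambda=\lambda d+\sum_{j\ge1}|c_j|$. For each
$i\le d$, give Bob the state $x\mapsto\Gamma x_i$ with probability
$\lambda/\Lambda$. Give the state $A_j$ probability $|c_j|/\Lambda$, at Bob if
$c_j>0$ and at Eve if $c_j<0$. All remaining probability goes to the zero
matrix. By Theorem~\ref{thm:ck}, $\Lambda C_S(d)$ is the supremum of
\begin{equation*}
F=\lambda\sum_{i=1}^dI(U;\Gamma X_i+N_i|V)+\sum_{j\ge1}c_jI(U;A_jX+N|V)
\end{equation*}
subject to $\E|X|^2\le d$. Put $K=\frac d2\log(1+\Gamma^2)$. If $V$ is constant,
$U=X$, and $X$ has marginals $\gamma$, then $F=\lambda K-c_0+\Psi(X)$.

For an arbitrary admissible triple, define
\begin{equation*}
\tilde X=\frac{\Gamma X+N}{\sqrt{1+\Gamma^2}},\qquad
D_1=\sum_i\E\,D(P_{\tilde X_i|V}\|\gamma),\qquad
D_2=\sum_i\I(\Gamma X_i|U,V).
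\end{equation*}
We have $\E|\tilde X|^2\le d$ and
\begin{equation*}
\I(\Gamma X_i|V)=\tfrac12\log(1+\Gamma^2)+\tfrac12(\E\tilde X_i^2-1)
-\E\,D(P_{\tilde X_i|V}\|\gamma).
\end{equation*}
So the first sum in $F$ is at most $K-D_1-D_2$. Each $A_jX+N$ is a degraded
version of $\Gamma X+N$. Hence $\I(A_jX|U,V)\le\I(\Gamma X|U,V)\le D_2$.

Talagrand's inequality \cite{tal} states that the increasing map from a
continuous law $\mu$ on $\R$ to $\gamma$ has mean square displacement at most
$2D(\mu\|\gamma)$. Apply it to each $\tilde X_i$, conditionally on $V$. We obtain
a vector $X'$ whose marginals given $V$ are $\gamma$ and which satisfies
\begin{equation*}
\|X-X'\|_2\le\|X-\tilde X\|_2+\|\tilde X-X'\|_2\le2\sqrt d/\Gamma+\sqrt{2D_1}.
\end{equation*}
By Lemma~\ref{lem:lip} and \eqref{eq:basic},
\begin{align*}
F-\lambda K+c_0&\le\mathcal G(\Psi)+\frac{2L\sqrt d}{\Gamma}
+\big(L\sqrt{2D_1}-\lambda D_1\big)+\Big(\sum_{j\ge1}|c_j|-\lambda\Big)D_2\\
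&\le\mathcal G(\Psi)+\frac{2L\sqrt d}{\Gamma}+\frac{L^2}{2\lambda}.
\end{align*}
Polynomially large $\Gamma$ and $\lambda$ make the error at most $\epsilon/2$.
Let $\Theta$ approximate $\lambda K-c_0$ within $\epsilon/2$.
\end{proof}

Call a scalar $W$ \emph{$K$-regular} if $\E W=0$ and $\|W\|_p\le K\sqrt p$ for all
$p\ge1$. The next lemma shows that Gaussian marginals leave room for every
bounded centered law. Sums of dependent uniform variables, which appear in the
proof, are studied in general in \cite{mww}.

\begin{lem}\label{lem:rep}
There is an explicit integer $m\times12m$ matrix $S$, with entries of absolute
value at most $8$, such that the following holds. If $X$ has marginals $\gamma$,
then every coordinate of $SX$ is $72$-regular. Conversely, every centered law on
$[-4,4]^m$ is the law of $SX$ for some such $X$.
\end{lem}
\begin{proof}
Use twelve variables for each coordinate, and let
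\begin{equation*}
(SX)_i=4\sum_{l=1}^4\beta_l\sum_{j=1}^3X_{i,l,j},\qquad\beta=(-1,1,2,-2).
\end{equation*}
The first claim follows from the triangle inequality. For the second, start from
a centered vector in $[-4,4]^m$. Treat each coordinate $4w$ separately, using
additional independent randomness.

Let $\xi_1$ be uniform on $[0,1)$ and independent of $w$. Put
$D=\lfloor\xi_1+w\rfloor$ and $\xi_2=\xi_1+w-D$. Then $\xi_2$ is uniform, so
$D\in\{-1,0,1\}$ has mean zero. Hence $D=b-b'$ for two fair bits, where we let
$b=b'$ be a fair coin if $D=0$. With a new uniform variable $\xi$, both
$\xi_3=(b+\xi)/2$ and $\xi_4=(b'+\xi)/2$ are uniform, and
$w=\sum_l\beta_l\xi_l$.

The normal density exceeds $1/3$ on $[-\frac12,\frac12]$. So
$\gamma=\frac13\mathrm{Unif}[-\frac12,\frac12]+\frac23\gamma'$ for some law
$\gamma'$. Draw $\rho\sim\gamma'$ and a uniform index $j_0\in\{1,2,3\}$
independently. Put $X_{i,l,j}=\xi_l-\frac12$ if $j=j_0$, and $X_{i,l,j}=\rho$
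otherwise. Each of these variables has law $\gamma$. Their sum over $j$ is
$\xi_l+2\rho-\frac12$, and $\sum_l\beta_l=0$. Thus $(SX)_i=4w$.
\end{proof}

For a centered scalar $W$, write $\mu_k=\E W^k$, $\kappa=\mu_4-3\mu_2^2$, and
\begin{equation*}
\J(W)=\kappa^2-12\mu_2\mu_3^2+6\mu_2^4 .
\end{equation*}
In the next two lemmas, $K$ is fixed, implied constants depend only on $K$, and
$1/\delta\in\N$. The expansion \eqref{eq:exp} is that of Guo, Wu, Shamai, and
Verd\'u \cite{gwsv}. We need a uniform remainder, which we obtain with Hermite
polynomials, in the spirit of \cite{az}.

\begin{lem}\label{lem:mom}
For each of $\mu_2$, $\mu_2^2$, and $\J$, one can construct a functional with one
output, four terms, and height $O(\delta^{-O(1)})$ that approximates it within
$\delta$ for all $K$-regular $W$.
\end{lem}
\begin{proof}
We show that, uniformly as $t\downarrow0$,
\begin{equation}\label{eq:exp}
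\I(tW)=\frac{\mu_2}2t^2-\frac{\mu_2^2}4t^4
+\Big(\frac{\mu_2^3}6-\frac{\mu_3^2}{12}\Big)t^6-\frac{\J(W)}{48}t^8+O(t^9).
\end{equation}
Evaluating this at $t,2t,3t,4t$ and inverting a fixed Vandermonde matrix then
recovers each of the four coefficients with error $O(t)$, which proves the lemma.

Put $\tilde W=(tW+N)/\sqrt{1+t^2\mu_2}$ and $\tau=t/\sqrt{1+t^2\mu_2}$. Then
\begin{equation*}
\I(tW)=\tfrac12\log(1+t^2\mu_2)-D(P_{\tilde W}\|\gamma).
\end{equation*}
Let $h_k$ be the Hermite polynomials that are orthonormal for $\gamma$. The
identity $\E e^{z\tilde W-z^2/2}=\E e^{\tau zW-\tau^2z^2\mu_2/2}$ gives
\begin{equation*}
b_k:=\E h_k(\tilde W)=\tau^k\,\E\big(W+\mathrm i\sqrt{\mu_2}\,N\big)^k/\sqrt{k!}.
\end{equation*}
Thus $b_1=b_2=0$, $b_3=\tau^3\mu_3/\sqrt6$, and $b_4=\tau^4\kappa/\sqrt{24}$.
Regularity and $k!\ge(k/e)^k$ give $|b_k|\le(Ct)^k$ for a constant $C$.

Gaussian hypercontractivity gives $\|h_k\|_{L^3(\gamma)}\le2^{k/2}$ \cite{jan}.
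For small $t$, the series $f=\sum_{k\ge3}b_kh_k$ therefore converges in
$L^3(\gamma)$ and has norm $O(t^3)$. The measures $(1+f)\gamma$ and
$P_{\tilde W}$ have the same moments and have finite exponential moments, so they
coincide. For $x\ge-1$ we have $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3/2$. Hence
\begin{equation*}
D(P_{\tilde W}\|\gamma)=\tfrac12\sum_{k\ge3}b_k^2+O(t^9)
=\frac{\tau^6\mu_3^2}{12}+\frac{\tau^8\kappa^2}{48}+O(t^9).
\end{equation*}
Expanding in $t$ gives \eqref{eq:exp}.
\end{proof}

The functional $\J$ is quadratic in the fourth moment. To extract the fourth
moment itself, we force one extra variable to have a known non-Gaussian law. Let
$B_*$ be the centered variable supported on the roots $\sqrt2\pm\sqrt3$ of
$x^2-\sqrt8\,x-1$. It has $\mu_2=1$, $\mu_3=\sqrt8$, $\kappa=6$, and $|B_*|<4$.

\begin{lem}\label{lem:four}
One can construct a functional $\mathsf M_\delta$ on $\R^2$ with one output,
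bounded size, and height $O(\delta^{-O(1)})$ such that, for all jointly
distributed $K$-regular $W$ and $B$,
\begin{equation*}
\mathsf M_\delta(W,B)\ge\E W^4-\delta .
\end{equation*}
If $B$ has the law of $B_*$ and is independent of $W$, then also
$\mathsf M_\delta(W,B)\le\E W^4+\delta$.
\end{lem}
\begin{proof}
\emph{Forcing two points.} Every centered $\hat B$ of unit variance satisfies
\begin{equation}\label{eq:pear}
\J(\hat B)+54=(\kappa-6)^2+12\,\E(\hat B^2-\mu_3\hat B-1)^2 .
\end{equation}
Indeed, the expectation equals $\kappa+2-\mu_3^2$. Its nonnegativity is Pearson's
inequality between skewness and kurtosis.

Let $v=\E B^2$, and put $\hat B=B/\sqrt v$ if $v>0$. Then
$\J(B)=v^4\J(\hat B)$, and $v$ is bounded. For a suitable constant $C_1$,
\begin{equation*}
\eta:=\J(B)+54+C_1|v-1|\ge v^4\big(\J(\hat B)+54\big)+|v-1|\ge0 .
\end{equation*}
If $v=0$, then $\eta=54+C_1$. We claim that $B$ can be coupled with a variable
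$B'$, distributed as $B_*$ or as $-B_*$, so that
\begin{equation}\label{eq:couple}
\|B-B'\|_2=O(\eta^{1/4}).
\end{equation}
This is trivial for $\eta\ge1/2$. Otherwise $v\ge1/2$ and
$\|B-\hat B\|_2=O(\eta)$. By \eqref{eq:pear}, the moments of $\hat B$ satisfy
$\kappa=6+O(\sqrt\eta)$ and $\mu_3^2=8+O(\sqrt\eta)$. By symmetry, assume
$\mu_3\ge0$. Then \eqref{eq:pear} also gives
$\|\hat B^2-\sqrt8\,\hat B-1\|_2=O(\sqrt\eta)$. Rounding $\hat B$ to the nearer
root therefore moves it by $O(\sqrt\eta)$ in $\|\cdot\|_2$. The rounded variable
has mean $O(\sqrt\eta)$. Switching roots on an event of probability
$O(\sqrt\eta)$ makes it centered, which proves \eqref{eq:couple}.

\emph{Extracting the fourth moment.} The map $u\mapsto\J(W+uB)$ is a polynomial of
degree at most $8$. Let $12\,Q(W,B)$ be its coefficient of $u^4$. Then $Q$ is a
fixed rational combination of the values at $u=0,\dots,8$. It is also a fixed
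polynomial in the moments $\E W^aB^b$ with $a+b\le4$. If $B$ is distributed as
$\pm B_*$ and is independent of $W$, cumulants add, and
\begin{equation*}
\J(W+uB)=(\kappa+6u^4)^2-12(\mu_2+u^2)(\mu_3\pm\sqrt8\,u^3)^2+6(\mu_2+u^2)^4,
\end{equation*}
where $\mu_2,\mu_3,\kappa$ belong to $W$. The coefficient of $u^4$ is
$12\kappa+36\mu_2^2$. So $Q=\E W^4$ in this case.

In general, replacing $B$ by $B'$ changes each mixed moment by $O(\|B-B'\|_2)$, by
the Cauchy--Schwarz inequality. Next,
$\E W^aB'^b=\sqrt{a!}\,\E[h_a(W+N)B'^b]$. For two laws $P_1,P_2$, the
Cauchy--Schwarz inequality and the bound of the Hellinger distance by the
divergence give
\begin{equation*}
|\E_{P_1}f-\E_{P_2}f|^2\le2(\E_{P_1}f^2+\E_{P_2}f^2)\,D(P_1\|P_2).
\end{equation*}
Apply this to the joint law of $(W+N,B')$ and the product of its marginals. With
$I'=I(B';W+N)$, each $\E W^aB'^b$ is within $O(\sqrt{I'})$ of $\E W^a\,\E B'^b$.
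Consequently, for an integer constant $C_2$,
\begin{equation}\label{eq:q}
\E W^4\le Q(W,B)+C_2\delta^{-1}I'+\delta+O(\|B-B'\|_2).
\end{equation}

\emph{Forcing independence.} Put $g=\delta^{-2}$ and
$\Delta=\I(W)+\I(gB)-\I(W+gB)$. The variable $B'$ is two-valued, and
$I'=\I(W)-\I(W|B')$. Lemmas~\ref{lem:lip} and \ref{lem:pack} give
\begin{equation}\label{eq:ind}
|\Delta-I'|\le2g\|B-B'\|_2+O(1/g).
\end{equation}
Insert this in \eqref{eq:q}. By \eqref{eq:couple}, the resulting term
$O(\delta^{-3})\|B-B'\|_2$ is at most $\delta+C_3\delta^{-15}\eta$ for an integer
constant $C_3$. Finally,
$C_3C_1\delta^{-15}|v-1|\le O(\delta)+\delta^{-31}(v-1)^2$. Therefore
\begin{equation}\label{eq:M}
Q(W,B)+C_2\delta^{-1}\Delta+C_3\delta^{-15}\big(\J(B)+54\big)+\delta^{-31}(v-1)^2
\end{equation}
is at least $\E W^4-O(\delta)$.

If $B\sim B_*$ is independent of $W$, the last two terms of \eqref{eq:M} vanish,
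and \eqref{eq:ind} with $B'=B$ gives $\Delta=O(\delta^2)$. Then \eqref{eq:M}
equals $\E W^4+O(\delta)$. The variables $W+uB$ with $0\le u\le8$ are
$9K$-regular. So Lemma~\ref{lem:mom}, with tolerance $\delta^{32}$, approximates
\eqref{eq:M} within $O(\delta)$ by a functional. Dividing $\delta$ by a constant
completes the proof.
\end{proof}

\begin{lem}\label{lem:cube}
Let $\Psi$ be a functional on $\R^m$, let $q$ be a rational polynomial of degree
at most two, and let $\omega$ be the supremum of $\Psi(W)-\E q(W)$ over laws on
$[-1,1]^m$. A tame construction gives a functional $\Psi'$ with
$|\mathcal G(\Psi')-\omega|\le\epsilon$.
\end{lem}
\begin{proof}
Use Lemma~\ref{lem:rep} to write
$SX=(\sigma,u,u',B)\in\R\times\R^m\times\R^m\times\R$, where $X$ has marginals
$\gamma$. Let $q^*(\sigma,u)$ be the quadratic form with $q^*(1,u)=q(u)$, and let
$e_1$ be the first unit vector of $\R^r$. Put
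\begin{equation*}
\Psi_1=c_0+\sum_{j\ge1}c_j\big[\I(g\sigma e_1+A_ju)-\I(g\sigma)\big]-\E q^*(\sigma,u).
\end{equation*}
Consider first any law of $(\sigma,u)$ on $\mathcal Q=\{\pm1\}\times[-1,1]^m$. By
Lemma~\ref{lem:pack}, for a polynomially large $g$, the value $\Psi_1$ is within
$\epsilon/4$ of
\begin{equation}\label{eq:cond}
c_0+\sum_{j\ge1}c_j\I(A_j\sigma u|\sigma)-\E q(\sigma u).
\end{equation}
This is an average of values of $\Psi-\E q$ on the cube, so it is at most
$\omega$.

For general $SX$, consider the polynomial
\begin{equation*}
p=(\sigma^2-1)^2+\sum_{i=1}^m(u_i^2+u_i'^2-1)^2\ge\dist\big((\sigma,u),\mathcal Q\big)^2 .
\end{equation*}
Move $(\sigma,u)$ to a nearest point of $\mathcal Q$. By Lemma~\ref{lem:lip} and
the bounded second moments, this changes $\Psi_1$ by at most $L_1\sqrt{\E p}$,
with $L_1$ polynomially bounded. For an integer $\lambda\ge L_1^2/\epsilon$, we get
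\begin{equation}\label{eq:upper}
\Psi_1-\lambda\E p\le\omega+\epsilon/4+L_1^2/(4\lambda)\le\omega+\epsilon/2 .
\end{equation}

Conversely, take any $W\in[-1,1]^m$. Let $\sigma$ be a fair sign and let
$B\sim B_*$, with $W,\sigma,B$ independent. Put $u=\sigma W$ and
$u_i'=\sigma\sqrt{1-W_i^2}$. This vector is centered and lies in
$[-4,4]^{2m+2}$, so it has the law of some $SX$. For it, $p=0$, and
\eqref{eq:cond} equals $\Psi(W)-\E q(W)$.

It remains to replace the moments in $\Psi_1-\lambda\E p$ by functionals. Second
moments are combinations of variances of sums and differences of two coordinates,
so Lemma~\ref{lem:mom} applies to them. The quartic part of $p$ is
\begin{equation*}
\sigma^4+\sum_{i=1}^m\Big[\tfrac23\big(u_i^4+u_i'^4\big)
+\tfrac16\big((u_i+u_i')^4+(u_i-u_i')^4\big)\Big].
\end{equation*}
Replace each expected fourth power by $\mathsf M_\delta(\cdot,B)$, with $K=144$.
All these powers have positive coefficients in $p$. By Lemma~\ref{lem:four}, for
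an inverse polynomial $\delta$, the replacements raise $\Psi_1-\lambda\E p$ by at
most $\epsilon/2$ for every $X$. On the vectors of the preceding paragraph, they
lower it by at most $\epsilon/2$. Together with \eqref{eq:upper}, this shows that
the resulting functional $\Psi'$ of $X$ has the required value.

The parameters were chosen in the order $g,\lambda,\delta$. Each is polynomially
bounded or inverse polynomial, and none affects the number of terms. So the
construction is tame.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\sK$ be described by $b$ boxes in total, with endpoints in $[0,T]$ and
$T\ge1$. Let $w\in[0,T]^m$. For each union, with boxes $[l^{(k)},u^{(k)}]$,
introduce new variables $e_k\in[0,1]$ and $s,s'\in[0,T]^m$, and form
\begin{equation*}
\sum_ke_k(1-e_k)+\Big(\sum_ke_k-1\Big)^2
+\Big|w-\sum_ke_kl^{(k)}-s\Big|^2+\Big|w-\sum_ke_ku^{(k)}+s'\Big|^2 .
\end{equation*}
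Let $q\ge0$ be the sum of these polynomials over all unions. For $w\in\sK$, the
new variables can be chosen so that $q=0$. We claim that always
\begin{equation}\label{eq:err}
\dist(w,\sK)\le10b\sqrt m\,T^2\sqrt q .
\end{equation}

Put $\tau=\sqrt q$. If $\tau\ge1/(10bT)$, the claim follows from
$\dist(w,\sK)\le\sqrt m\,T$. Otherwise, round every $e_k$ to the nearer of $0$ and
$1$. The total change is at most $2\tau^2\le\tau$. In each union, the rounded
variables sum to an integer within $2\tau<1$ of $1$, so they select exactly one
box. Each coordinate of $w$ is within $(T+1)\tau<1/2$ of the corresponding interval
of every selected box. Since the endpoints are integers, these intervals have a
common point. The selected boxes thus intersect in a subset of $\sK$ at distance at
most $\sqrt m\,(T+1)\tau$ from $w$. This proves \eqref{eq:err}.

Let $L_2=10b\sqrt m\,T^2L$, where $L$ is the Lipschitz constant of $\Psi$. Moving
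$W$ to a nearest point of $\sK$ changes $\Psi$ by at most $L_2\sqrt{\E q}$. Hence
the supremum of $\Psi-\lambda\E q$ over laws on the enlarged box lies between
$\sup_{W\in\sK}\Psi$ and $\sup_{W\in\sK}\Psi+L_2^2/(4\lambda)$. Choose a
polynomially large integer $\lambda$ that makes the difference at most
$\epsilon/3$.

An affine change of coordinates maps the enlarged box to a cube $[-1,1]^{m'}$. It
preserves the form \eqref{eq:func}, because $\I$ is translation invariant. Now
apply Lemma~\ref{lem:cube} and then Lemma~\ref{lem:gauss}, each with tolerance
$\epsilon/3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.},
vol.~54, no.~8, 1975.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential
messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{kw} A.~Khisti and G.~W. Wornell, ``Secure transmission with multiple
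antennas---Part II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory},
vol.~56, no.~11, 2010.
\bibitem{lj} P.-H. Lin and E.~Jorswieck, ``On the fast fading Gaussian wiretap
channel with statistical channel state information at the transmitter,''
\emph{IEEE Trans. Inf. Forensics Security}, vol.~11, no.~1, 2016.
\bibitem{ljsm} P.-H. Lin, E.~A. Jorswieck, R.~F. Schaefer, and M.~Mittelbach, ``On
the degradedness of fast fading Gaussian multiple-antenna wiretap channels with
statistical channel state information at the transmitter,'' in \emph{Proc. IEEE
Globecom Workshops}, 2015.
\bibitem{source} H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor,
``Characterization of the arithmetic complexity of the secrecy capacity of
fast-fading Gaussian channels,'' arXiv preprint, Jan. 2025.
\bibitem{epg} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the
transmission capability of a communication channel uncomputable,'' \emph{Nat.
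Commun.}, vol.~9, 2018.
\bibitem{wyd} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,''
arXiv:2612.51166.
\bibitem{acgn} H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor,
``Characterization of the complexity of computing the capacity of colored Gaussian
noise channels,'' \emph{IEEE Trans. Commun.}, vol.~72, 2024.
\bibitem{lals} F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, ``Playing games
with multiple access channels,'' \emph{Nat. Commun.}, vol.~11, 2020.
\bibitem{li} C.~T. Li, ``The undecidability of conditional affine information
inequalities and conditional independence implication with a binary constraint,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, no.~12, 2022.
\bibitem{mak} M.~Makowski, ``On the complexity of the conditional independence
implication problem with bounded cardinalities,'' in \emph{Proc. MFCS}, 2024,
arXiv:2408.02550.
\bibitem{sbgps} S.~Sreekumar, A.~Bunin, Z.~Goldfeld, H.~H. Permuter, and S.~Shamai,
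``The secrecy capacity of cost-constrained wiretap channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~67, no.~3, 2021.
\bibitem{bl} M.~R. Bloch and J.~N. Laneman, ``Strong secrecy from channel
resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{tel} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,''
\emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.
\bibitem{sip} M.~Sipser, \emph{Introduction to the Theory of Computation}, 3rd~ed.
Cengage, 2013, Sec.~7.4.
\bibitem{sfm} J.~I. Seiferas, M.~J. Fischer, and A.~R. Meyer, ``Separating
nondeterministic time complexity classes,'' \emph{J. ACM}, vol.~25, no.~1, 1978.
\bibitem{bfl} L.~Babai, L.~Fortnow, and C.~Lund, ``Non-deterministic exponential
time has two-prover interactive protocols,'' \emph{Comput. Complexity}, vol.~1,
1991.
\bibitem{fl} U.~Feige and L.~Lov\'asz, ``Two-prover one-round proof systems: Their
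power and their problems,'' in \emph{Proc. ACM STOC}, 1992.
\bibitem{ko} K.-I. Ko, \emph{Complexity Theory of Real Functions}. Birkh\"auser,
1991.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer
bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7,
2016.
\bibitem{tal} M.~Talagrand, ``Transportation cost for Gaussian and other product
measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{mww} T.~Mao, B.~Wang, and R.~Wang, ``Sums of standard uniform random
variables,'' \emph{J. Appl. Probab.}, vol.~56, no.~3, 2019.
\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian
noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~4, 2011.
\bibitem{az} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.
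\bibitem{jan} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press,
1997, Ch.~5.
\end{thebibliography}
\end{document}
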